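# The Price of Indivisible Payments in the Interval Debt Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Interval Debt Model every debt must be paid within a time window, and Bailout Minimization asks for the smallest cash injection under which no bank defaults. This is a linear program if debts can be split, and NP-hard if each debt must be paid in a single transfer (the All-or-Nothing variant). We quantify the cost of this indivisibility.

Call a debt *flexible* if its window contains more than one time step. Suppose that flexible debts follow the arcs of a digraph and have amount at most a cap $\kappa_{uv}$ on arc $uv$, while all other debts are unrestricted. We compute in polynomial time an All-or-Nothing solution whose bailout exceeds the fractional optimum by at most $\sum\kappa_{uv}$. On every fixed network with no opposite arcs and with caps above 200, this is optimal up to a constant per arc: it is NP-hard to distinguish instances that need no bailout from those that need at least $\sum(\kappa_{uv}-200)$. With opposite arcs, the hardness holds when only the larger cap of each pair is counted.

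On every network, the largest possible gap between All-or-Nothing payments and integer partial payments is exactly $\sum(\kappa_{uv}-1)$. Finally, for lifetime $T$, it suffices to give each bank, beyond its fractional bailout, $O(\log T)$ times its largest flexible debt. This factor cannot be made $o((\log T/\log\log T)^{1/3})$.

## 1 Introduction

A bank that pays in instalments can pass money on as soon as it arrives. A bank that must settle each debt in one transfer has to accumulate the money first, and someone else goes without it in the meantime. We ask how much extra cash a financial system needs for this reason, who should hold it, and how close an efficient algorithm can come to the minimum.

We work in the *Interval Debt Model* (IDM) of Friedetzky, Kutner, Mertzios, Stewart and Trehan [1]. They solve Bailout Minimization by linear programming when payments may be fractional. They also report that the *All-or-Nothing* (AoN) variant may be the one that matters most in finance. For that variant they prove strong NP-hardness on a path of four banks, and their only algorithm requires every window to be a single time step. To our knowledge, no approximation guarantee was known for it.

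**Financial networks.** Bailouts have mostly been studied in static models descended from that of Eisenberg and Noe [2]; see [3, 4]. The timing of payments is central to the economics of gross settlement systems [5], where the emphasis is on incentives. In credit and payment-channel networks, cash is locked into bilateral relationships, and the feasible balances form a zonotope [6, 7]. In the IDM each bank pools its cash across all its counterparties. We show that, in the worst case, pooling saves none of the reserves needed to cope with indivisibility.

**Rounding and balancing.** Rounding with an error of one largest item is familiar from machine scheduling [8] and unsplittable flow [9]; two-sided versions are studied in [10, 11]. Our first algorithm is of this kind. It uses the earliest-deadline rule [12] and Hakimi's orientation condition [13]. Our second adapts the iterated rounding of [14, 15, 16].

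Our lower bounds draw on *online* balancing games. Bárány [17] related the sets in which a player can remain forever to zonotopes, and Lemma 2 is a one-sided form of that idea. Lower bounds for online carpooling appear in [18, 19, 20], and Theorem 3 uses the potential of Ajtai et al. [18]. Unfolding an adaptive adversary into a tree is also a known device [21]. In our setting the scheduler sees the whole instance and may pay anywhere inside a window. For NP-hardness we also need instances that behave like an online adversary if a formula is unsatisfiable, and need no cash at all if it is satisfiable. Their construction is our main technical step.

**Contributions.** Let $\kappa_{uv}$ bound the flexible debts from $u$ to $v$. Debts due at an exact time are unrestricted throughout.

- A reserve of one largest flexible debt per debtor–creditor pair turns any fractional solution into an AoN solution, in polynomial time (Theorem 4). The reserve does not depend on the number of debts or on the lifetime.
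- On each fixed network without opposite arcs, no polynomial-time algorithm improves this additive guarantee by more than €200 per arc, unless P = NP (Theorem 1). With opposite arcs, our bounds differ by a further factor of at most two.
- On every network, we characterize exactly the reserve vectors that always allow integer partial payments to be replaced by AoN payments (Theorem 2 and Corollary 2).
- A factor $O(\log T)$ times its largest flexible debt is a sufficient reserve for each bank, however many counterparties it has (Theorem 5). No constant factor suffices (Theorem 3).

Section 2 describes the model. Sections 3.1–3.3 contain the lower bounds and Section 3.4 the algorithms. Section 4 lists open problems.

## 2 The Interval Debt Model

### 2.1 An illustrative example

Banks $u$ and $v$ have no cash. Bank $u$ owes $v$ €10, payable at time 1 or 2. Bank $v$ owes $u$ €1 at time 1 and €9 at time 2. If $u$ may pay €1 and then €9, all payments cancel and no bailout is needed. If $u$ must pay in one transfer, then either it pays early and needs €9, or it pays late and $v$ needs €1.

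Here indivisibility costs only €1. However, that euro is tied up while $v$ waits. If the window is stretched and the same pattern occurs repeatedly inside it, then $v$ needs a second euro. We shall see that deep enough nesting raises the cost to €9, and that in a network these costs add up over all arcs.

### 2.2 Formal setting

An *instance* has a set $V$ of banks, initial assets $c_v^0\in\mathbb N=\{0,1,\dots\}$, and a set of debts. A debt $e$ has a debtor, a different creditor, a positive integer amount $a_e$ and a window $[r_e,d_e]\subseteq\{1,\dots,T\}$. We call $T$ the *lifetime*. As in [1], we write the terms as $a_e@[r_e,d_e]$, or as $a_e@t$ if $r_e=d_e=t$. A debt is *fixed* if $r_e=d_e$ and *flexible* otherwise.

**Definition 1.** A *network* $(V,F,\kappa)$ is a digraph $(V,F)$ without loops or parallel arcs, with a positive integer *cap* $\kappa_{uv}$ on each arc. It is *oriented* if it never contains both $uv$ and $vu$. An instance is *on* the network if every flexible debt from $u$ to $v$ has $uv\in F$ and amount at most $\kappa_{uv}$.

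Every instance is on the network whose caps are its own largest flexible debts. Put $\kappa_{uv}=0$ for $uv\notin F$. For $S\subseteq V$, let $F[S]$ be the set of arcs inside $S$, and define

$$
\kappa(S)=\sum_{uv\in F[S]}\kappa_{uv},\qquad
\kappa^-(S)=\sum_{uv\in F[S]}(\kappa_{uv}-1),
$$

$$
\lambda(S)=\sum_{\{u,v\}\subseteq S}\max\{0,\ \kappa_{uv}-200,\ \kappa_{vu}-200\}.
$$

Oriented networks satisfy $\lambda(V)\ge\kappa(V)-200|F|$. All networks satisfy $\lambda(V)\ge\kappa(V)/2-200|F|$.

### 2.3 Schedules

A *schedule* specifies the amount $p_e^t\ge0$ paid towards each debt $e$ at each time $t$. Payments at the same time are simultaneous. The *net receipts* of a bank at time $t$ are its income minus its outgoings over the times $1,\dots,t$.

A *bailout* is a nonnegative vector $b=(b_v)_{v\in V}$, and we write $b(S)=\sum_{v\in S}b_v$. The *cash* of $v$ at time $t$ is $c_v^0+b_v$ plus its net receipts. A schedule is *perfect* for $b$ if every debt is paid exactly in full, entirely within its window, and no bank ever has negative cash. The rules of [1] for overdue debts play no part in perfect schedules.

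There are three variants:

- *Fractional Payments* (FP): the $p_e^t$ are rational.
- *Partial Payments* (PP): the $p_e^t$ are integers.
- *All-or-Nothing* (AoN): $p_e^t\in\{0,a_e\}$.

A *timing* $\tau$ assigns each debt a time in its window, without regard to cash. A perfect AoN schedule is thus a timing under which cash stays nonnegative.

Payments at a time that is not an endpoint of any window can be postponed to the next endpoint. Our algorithms may therefore assume that $T$ is at most twice the number of debts.

### 2.4 Problem definitions

> **Bailout Minimization**
>
> *Instance:* an IDM instance $I$.
>
> *Task:* find a bailout $b$ of minimum total $b(V)$, together with a schedule that is perfect for $b$.

The optima in the three variants satisfy $\mathrm{OPT}_{\rm FP}\le\mathrm{OPT}_{\rm PP}\le\mathrm{OPT}_{\rm AoN}$. In the PP and AoN variants a bailout can always be rounded down to integers. An optimal FP solution, with a rational bailout, can be computed by linear programming [1, Theorem 9].

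| Quantity | Lower bound | Upper bound |
|---|---|---|
| Additive error achievable in polynomial time for AoN, on a fixed network | $\lambda(V)$, unless P = NP (Thm 1) | $\kappa(V)$ (Thm 4) |
| Largest $\mathrm{OPT}_{\rm AoN}-\mathrm{OPT}_{\rm PP}$ on a fixed network | $\kappa^-(V)$ (Thm 2) | $\kappa^-(V)$ (Thm 4) |
| Worst-case extra cash per bank at lifetime $T$, over all networks, in units of its largest flexible debt | $\Omega((\log T/\log\log T)^{1/3})$ (Thm 3) | $9\log_2(10T)$ (Thm 5) |

*Table 1: Summary of results.*

### 2.5 Discussion of the model

Definition 1 ignores fixed debts because they involve no decision. Our lower bounds use fixed debts only from $v$ to $u$ with $uv\in F$.

Each such debt can be replaced by two debts with the same terms: one from a new, sufficiently wealthy source to $u$, and one from $v$ to a new sink. The cash of the original banks is unaffected. So for an acyclic network the lower bounds also hold, with these two extra banks, when the graph of *all* debts is acyclic. A single arc then gives the path of four banks considered in [1, Theorem 6].

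## 3 Our results

### 3.1 Nesting blocks

We first show how to combine two-bank constructions into a lower bound for a whole network.

A *block* is an instance without initial assets in which every bank owes in total exactly what it is owed. Its time steps are $1,\dots,L$, and some may be idle. For a timing $\tau$, let $\Delta_\tau(t)\in\mathbb Z^V$ be the vector of net receipts at time $t$. Then $\Delta_\tau(0)=\Delta_\tau(L)=0$.

A block is *self-financing* in a variant if it has a perfect schedule in that variant with no bailout. In such a schedule all net receipts are always zero, since they are nonnegative and sum to zero.

Let $B$ be a block with $m$ debts and $L$ time steps. Let $B^{(0)}$ be a single idle time step. To obtain $B^{(j+1)}$, start with $B$, whose steps and debts we call *outer*. Open a gap $0$ before the first step, and a gap $t$ after each step $t=1,\dots,L$. Fill every gap with $m+1$ consecutive copies of $B^{(j)}$. The window of an outer debt $e$ now runs from outer step $r_e$ to outer step $d_e$.

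The block $B^{(j)}$ is on every network that $B$ is on. Its lifetime and its number of debts are at most

$$((L+1)(m+2))^j. \tag{1}$$

If $B$ is self-financing then so is $B^{(j)}$, by using the same schedule in every copy.

For $\sigma\in\mathbb N$, define

$$
X_0=\Big\{x\in\mathbb N^V:\sum_v x_v=\sigma\Big\},
$$

$$
X_{j+1}=\{x:\text{some timing $\tau$ of $B$ has } x+\Delta_\tau(t)\in X_j\text{ for all }0\le t\le L\}.
$$

Taking $t=0$ shows that $X_{j+1}\subseteq X_j$.

**Lemma 1.** *If $B^{(j)}$ has a perfect AoN schedule for a bailout $x\in X_0$, then $x\in X_j$.*

*Proof.* We use induction on $j$, the case $j=0$ being trivial. Take a perfect AoN schedule of $B^{(j+1)}$ for $x$. There are only $m$ outer payments, so each gap $t$ contains a copy $C_t$ of $B^{(j)}$ during which no outer debt is paid.

For an outer debt $e$, put $\tau(e)=t$ if $e$ is paid after $C_{t-1}$ and before $C_t$. The copy $C_{r_e-1}$ precedes the window of $e$, and $C_{d_e}$ follows it. Hence $r_e\le\tau(e)\le d_e$, and $\tau$ is a timing of $B$.

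When $C_t$ begins, all earlier copies are settled and have had no net effect. The cash vector is therefore $x+\Delta_\tau(t)$, which lies in $X_0$. The payments during $C_t$ form a perfect AoN schedule of $B^{(j)}$ for this vector. By induction the vector lies in $X_j$. This holds for every $t$, so $x\in X_{j+1}$. ∎

Let $\mathbf 1_v$ be the unit vector of bank $v$. A *$uv$-line* is a set $x+\mathbb Z(\mathbf 1_v-\mathbf 1_u)$. A set $X\subseteq\mathbb Z^V$ is *$\gamma$-wide on $\{u,v\}$* if, on every $uv$-line that meets $X$, the largest and smallest $v$-coordinates of points of $X$ differ by at least $\gamma$.

**Lemma 2.** *Let $X\subseteq\mathbb Z^V$ be finite and nonempty, and let all its points have coordinate sum $\sigma$. Suppose that $X$ is $\gamma_{uv}$-wide on each pair $\{u,v\}$. Then*

$$\sigma-\sum_{v\in V}\min_{x\in X}x_v\ \ge\ \sum_{\{u,v\}\subseteq V}\gamma_{uv}.$$

*Proof.* We use induction on $|V|$. For one bank both sides are zero.

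Otherwise put $\mu_v=\min_{x\in X}x_v$ and fix a bank $u$. Let $Y=\{x\in X:x_u=\mu_u\}$ and $\nu_v=\min_{y\in Y}y_v$. On pairs that avoid $u$, the set $Y$ is as wide as $X$. Deleting coordinate $u$ and applying the induction hypothesis gives

$$\sigma-\mu_u-\sum_{v\ne u}\nu_v\ \ge \sum_{\{v,w\}\subseteq V\setminus\{u\}}\gamma_{vw}. \tag{2}$$

For $v\neq u$, choose $y\in Y$ with $y_v=\nu_v$. Every point of $X$ on the $uv$-line through $y$ has $u$-coordinate at least $y_u$, and hence $v$-coordinate at most $y_v$. By wideness, one of these points has $v$-coordinate at most $y_v-\gamma_{uv}$. Thus $\nu_v-\mu_v\ge\gamma_{uv}$. Adding these inequalities to (2) proves the lemma. ∎

**Definition 2.** A *probe of width $\gamma$* for $(u,v)$ is a block with debts only between $u$ and $v$ that has the following property. Under every timing in which the net receipts of $v$ are never negative, they are at least $\gamma$ at some time.

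**Lemma 3.** *Let $B$ be a concatenation of probes for distinct unordered pairs of banks, whose nonnegative integer widths sum to $\Gamma\ge1$. Put $J=\Gamma^{|V|}$. Then $\mathrm{OPT}_{\rm AoN}(B^{(J)})\ge\Gamma$.*

*Proof.* Take $\sigma=\Gamma-1$, so that $|X_0|\le J$. The sets $X_j$ decrease, and they are constant once two consecutive ones agree. Hence $X:=X_J$ equals $X_{J+1}$.

Suppose that a bailout of total at most $\sigma$ suffices. Extra cash does no harm, so some bailout in $X_0$ suffices. By Lemma 1, $X$ is nonempty.

Consider a probe for $(u,v)$ of width $\gamma$, and a $uv$-line that meets $X$. Let $x$ be the point of $X$ on this line with the least $v$-coordinate. As $x\in X_{J+1}$, some timing $\tau$ of $B$ keeps $x+\Delta_\tau(t)$ in $X$. During the probe these points lie on the line. By the choice of $x$, the net receipts of $v$ are never negative during the probe, so at some time they are at least $\gamma$. Thus $X$ is $\gamma$-wide on $\{u,v\}$.

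On pairs without a probe, $X$ is $0$-wide. Since $X\subseteq\mathbb N^V$, Lemma 2 gives $\sigma\ge\Gamma$, a contradiction. ∎

The depth $J$ depends only on the widths and the number of banks, and not on the size of the probes. We can therefore encode a large formula in each probe.

### 3.2 Hardness results for AoN Bailout Minimization

**Theorem 1.** *Fix a network and a set $S\subseteq V$ with $\lambda(S)>0$. For instances on this network without initial assets, it is NP-hard to distinguish between the following cases:*

1. *there is a perfect AoN schedule with no bailout;*
2. *every bailout $b$ that admits a perfect AoN schedule has $b(S)\ge\lambda(S)$.*

*This holds even if every amount is at most $169+\max_{uv}\kappa_{uv}$. In particular, unless P = NP, no polynomial-time algorithm for AoN Bailout Minimization on this network always has additive error less than $\lambda(V)$.*

*Proof.* We reduce from 3-Sat [22]. Given a formula $\phi$ and an arc $uv$ with cap $a>200$, we construct a block with two properties. It is self-financing in the AoN variant if $\phi$ is satisfiable, and it is a probe of width $a-200$ otherwise.

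The large debts in the block have almost equal amounts. Paying too many of them at one time gives $v$ a surplus of almost $a$. If the right number is always paid, the small differences between the amounts encode $\phi$.

**The inequalities.** Let $\phi$ have variables $x_0,\dots,x_{k-1}$, and put $R=2k$. We introduce *rows* $\rho=0,\dots,R-1$, where row $2i$ stands for $x_i$ and row $2i+1$ for $\neg x_i$. A clause is then a set of at most three rows. Consider the following system in $y\in\{0,1\}^R$:

$$
\begin{aligned}
-\textstyle\sum_\rho y_\rho&\ge-k,\\
\textstyle\sum_\rho y_\rho+y_{2i}+y_{2i+1}&\ge k+1&&\text{for every variable }x_i,\\
\textstyle\sum_\rho y_\rho+\sum_{\rho\in C}y_\rho&\ge k+1&&\text{for every clause }C.
\end{aligned}
$$

Call $y$ *consistent* if $y_{2i}+y_{2i+1}=1$ for all $i$. The first two lines hold exactly for the consistent vectors. So the solutions of the system are exactly the satisfying assignments of $\phi$.

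Write the system as

$$\sum_\rho g_{c\rho}\,y_\rho\ge h_c\qquad(c=1,\dots,M). \tag{3}$$

Every $g_{c\rho}$ lies in $\{-1,1,2\}$. For each $c$, there are at most three $i$ with $g_{c,2i}\ne g_{c,2i+1}$. We also set $g_{0\rho}=g_{M+1,\rho}=0$.

**The large debts.** For each row $\rho$ we build a bipartite graph. Its vertices are called *slots*, and each slot has a *level*. Write $g_c$ for $g_{c\rho}$.

- For $1\le c\le M+1$ there are *early* slots $p_c$ and $q_c$, of levels $4c$ and $4c+1$.
- For $0\le c\le M+1$ there are *late* slots $p'_c$ and $q'_c$, of levels $4c+5+g_c$ and $4c+5$. We identify $p'_0$ with $q'_0$, and $p'_{M+1}$ with $q'_{M+1}$.

Distinct early slots have distinct levels, as do distinct late slots. For each $1\le c\le M+1$ there are four edges, listed below. The *weight* of an edge is the level of its late end minus the level of its early end.

| Edge | Class | Weight |
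|---|---|---|
| $p_cp'_c$ | 0 | $5+g_c$ |
| $q_cq'_{c-1}$ | 0 | $0$ |
| $p_cp'_{c-1}$ | 1 | $1+g_{c-1}$ |
| $q_cq'_c$ | 1 | $4$ |

All weights lie in $[0,7]$. The graph is the single cycle

$$p'_0,\ p_1,\ p'_1,\ \dots,\ p_{M+1},\ p'_{M+1},\ q_{M+1},\ q'_M,\ \dots,\ q_1,\ q'_0,$$

and the two classes are its only perfect matchings.

We use the times $-L,\dots,L$, where $L=R(4M+10)$; they are shifted at the end to start at 1. In row $\rho$, an early slot of level $\ell$ is placed at time $-(R\ell+\rho)$, and a late slot of level $\ell$ at time $R\ell+\rho$. All slot times are distinct and nonzero.

An edge $e$ of weight $w_e$ becomes a *large* debt from $u$ to $v$ of amount $a-7+w_e$. Its window runs from the time of its early slot to the time of its late slot. Hence

$$r_e+d_e=Rw_e. \tag{4}$$

There are as many large debts as slots. Call a timing *regular* if it pays exactly one large debt at each slot time. Let $A_\tau(t)$ and $W_\tau(t)$ be the total amount and the total weight of the large debts that $\tau$ pays by time $t$.

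Each $y\in\{0,1\}^R$ defines a regular timing $\tau_y$ of the large debts. In row $\rho$, the edges of class $y_\rho$ are paid at their early slots, and the others at their late slots. We write $W_y$ for $W_{\tau_y}$.

Let $y^\circ$ be the consistent vector with $y^\circ_{2i}=1$ for all $i$. Write $A^\circ$ and $W^\circ$ for the functions belonging to $\tau_{y^\circ}$. Finally, put $t_c=-4(c+1)R$ for $1\le c\le M$.

**Claim 1.**

*(a) For every $y$ and every $1\le c\le M$, we have $W_y(t_c)-W^\circ(t_c)=\sum_\rho g_{c\rho}(y_\rho-y^\circ_\rho)$.*

*(b) For every $y$, we have $W_y(0)=W^\circ(0)$ and $W_y(L)=W^\circ(L)$.*

*(c) If $y$ is consistent, then $|W_y(t)-W^\circ(t)|\le56$ for all $t$.*

*Proof.* Let $f_\rho(t)$ be the weight paid in row $\rho$ by time $t$ when $y_\rho=1$, minus the weight paid when $y_\rho=0$. Then

$$W_y(t)-W^\circ(t)=\sum_\rho(y_\rho-y_\rho^\circ)f_\rho(t).$$

The early slots of a row occur in the order $q_{M+1},p_{M+1},\dots,q_1,p_1$. By the table, $f_\rho$ changes by $4$ at $q_c$ and by $g_{c-1}-g_c-4$ at $p_c$. It starts at $0=g_{M+1}$. So it equals $g_c+4$ after $q_c$, and $g_{c-1}$ after $p_c$.

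At time $t_c$, the last slot passed in every row is $p_{c+1}$. Thus $f_\rho(t_c)=g_{c\rho}$, which proves (a). Also $f_\rho(0)=g_0=0$, and every debt is paid by time $L$. This proves (b).

At positive times, $f_\rho$ changes by $-1$ at the first late slot and by $+1$ at the last. For $1\le c\le M$, it changes by $+4$ at $p'_c$ and by $-4$ at $q'_c$; both these slots have levels in $[4c+4,4c+7]$. Thus $f_\rho(t)\in[-1,6]$ for $t\le0$, and $f_\rho(t)\in[-5,3]$ for $t>0$. At any one time, the values in two rows differ by at most 8.

Fix $t\neq0$. If $t<0$, row $\rho$ has passed the early slots of level at least $\lceil(|t|-\rho)/R\rceil$. If $t>0$, it has passed the late slots of level at most $\lfloor(t-\rho)/R\rfloor$. Call this number the *threshold* of the row. It is monotone in $\rho$ and takes at most two values.

By the description above, $f_\rho(t)$ is determined by the threshold and by at most one coefficient $g_{c\rho}$, whose index $c$ depends only on the threshold. Rows $2i$ and $2i+1$ have different thresholds for at most one $i$. For each of the two thresholds, their relevant coefficients differ for at most three $i$. So $f_{2i}(t)\ne f_{2i+1}(t)$ for at most seven $i$. For consistent $y$,

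$$W_y(t)-W^\circ(t)=\sum_{i:\,y_{2i+1}=1}\big(f_{2i+1}(t)-f_{2i}(t)\big),$$

which has absolute value at most $7\cdot8=56$. ∎

**Claim 2.** *If $\tau$ is regular and $W_\tau(0)\ge W^\circ(0)$, then $\tau$ agrees with some $\tau_y$ on the large debts.*

*Proof.* Let $e$ be a large debt. If $\tau(e)>0$, then $|\tau(e)|\le d_e$. If $\tau(e)<0$, then $|\tau(e)|\le-r_e=d_e-Rw_e$ by (4). Summing over the large debts gives

$$\sum_e|\tau(e)|\ \le\ \sum_e d_e-R\,W_\tau(0), \tag{5}$$

with equality exactly when every large debt is paid at an endpoint of its window.

The left-hand side is the same for all regular timings, and $\tau_{y^\circ}$ attains equality. So $W_\tau(0)\ge W^\circ(0)$ forces equality for $\tau$ as well.

Each edge is therefore paid at one of its own two slots, and each slot is used by exactly one of its two edges. It follows that every slot, early or late, meets exactly one edge that is paid early. In each row these edges form a perfect matching, and hence one of the two classes. ∎

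**The remaining debts.** For $-L-1\le t\le L$, define

$$
\theta(t)=\begin{cases}
0&\text{if }t\in\{-L-1,\,0,\,L\},\\
h_c-\sum_\rho g_{c\rho}y^\circ_\rho&\text{if }t=t_c,\\
-56&\text{otherwise.}
\end{cases}
$$

As $y^\circ$ is consistent, $\theta(t_c)\in[-2,1]$. Hence $|\theta(t)-\theta(t-1)|\le57$ for all $t$. We add two kinds of debt.

- For each $-L\le t<L$, there are 112 *small* debts $1@[t,t+1]$ from $u$ to $v$.
- For each $-L\le t\le L$, there is a fixed debt from $v$ to $u$ at time $t$. Its amount is $A^\circ(t)-A^\circ(t-1)+\theta(t)-\theta(t-1)$, plus 112 if $t<L$.

The fixed amounts lie between 55 and $a+169$; the one at time $L$ is 56.

For a timing $\tau$, let $s(t)\in[0,112]$ be the number of small debts with window $[t,t+1]$ that are paid at time $t+1$. Put $s(-L-1)=s(L)=0$. The net receipts of $v$ are then

$$z(t)=A_\tau(t)-A^\circ(t)-\theta(t)-s(t). \tag{6}$$

In particular $z(L)=0$, so we have constructed a block. A regular timing has always paid as many large debts as $\tau_{y^\circ}$. For regular timings, (6) therefore becomes

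$$z(t)=W_\tau(t)-W^\circ(t)-\theta(t)-s(t). \tag{7}$$

**Claim 3.** *If $\phi$ is satisfiable, the block is self-financing in the AoN variant.*

*Proof.* Let $y$ solve (3), and pay the large debts according to $\tau_y$. Consider the integer $W_y(t)-W^\circ(t)-\theta(t)$. By Claim 1:

- it is zero for $t\in\{0,L\}$;
- it equals $\sum_\rho g_{c\rho}y_\rho-h_c\in[0,2]$ for $t=t_c$;
- it lies in $[0,112]$ at all other times.

We can thus time the small debts so that $s(t)$ equals this integer. By (7), $z(t)=0$ for all $t$. ∎

**Claim 4.** *If $\phi$ is unsatisfiable, the block is a probe of width $a-200$ for $(u,v)$.*

*Proof.* Suppose that a timing $\tau$ has $0\le z(t)<a-200$ for all $t$. We show that $\phi$ is satisfiable.

Suppose first that at some time $t$ it pays more large debts than $\tau_{y^\circ}$ does. The latter pays at most one, and all large amounts lie in $[a-7,a]$. So $A_\tau-A^\circ$ rises by at least $a-14$ at time $t$. By (6),

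$$z(t)\ \ge\ z(t-1)+(a-14)-57-112\ \ge\ a-183,$$

a contradiction. Both timings pay the same number of large debts overall, so they pay equally many at every time. That is, $\tau$ is regular.

Now (7) gives $W_\tau(t)-W^\circ(t)\ge\theta(t)$ for all $t$. At $t=0$, Claim 2 shows that $\tau$ agrees with some $\tau_y$ on the large debts. At $t=t_c$, Claim 1(a) then gives $\sum_\rho g_{c\rho}y_\rho\ge h_c$. So $y$ solves (3), and $\phi$ is satisfiable. ∎

**The reduction.** We use only the banks in $S$. For each pair with a positive term in $\lambda(S)$, build the block above on an arc of largest cap between the two banks. Let $B$ be the concatenation of these blocks, and output $B^{(J)}$ with $J=\lambda(S)^{|S|}$.

The network is fixed, so $J$ is a constant. By (1), the output can be built in time polynomial in the size of $\phi$. If $\phi$ is satisfiable, then $B^{(J)}$ is self-financing in the AoN variant by Claim 3. Otherwise, Claim 4 and Lemma 3 show that the banks in $S$ need a bailout of at least $\lambda(S)$. ∎

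### 3.3 Lower bounds on the price of indivisibility

We now compare AoN payments with partial payments. Here much smaller probes suffice, and opposite arcs both count in full.

**Theorem 2.** *For every network and every $S\subseteq V$, there is an instance on the network with $\mathrm{OPT}_{\rm PP}=0$ in which every bailout $b$ that admits a perfect AoN schedule has $b(S)\ge\kappa^-(S)$.*

*Proof.* We may assume that $\kappa^-(S)\ge1$. For each pair $\{u,v\}\subseteq S$, in an arbitrary order $(u,v)$, build a block with four time steps from the following two parts.

- If $\kappa_{uv}\ge2$, then $u$ owes $v$ the debt $\kappa_{uv}@[1,3]$, and $v$ owes $u$ the debts $1@1$ and $(\kappa_{uv}-1)@3$.
- If $\kappa_{vu}\ge2$, then $v$ owes $u$ the debt $\kappa_{vu}@[2,4]$, and $u$ owes $v$ the debts $(\kappa_{vu}-1)@2$ and $1@4$.

In the PP variant each flexible debt can be paid in two instalments that cancel the fixed debts. So the block is self-financing in that variant.

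Consider a timing in which the net receipts of $v$ are never negative. At time 1 only the first part contributes to them. So its flexible debt, if present, is paid at time 1. At time 3 only the second part contributes. So its flexible debt, if present, is not paid before time 4.

At time 2, the first part therefore contributes $\kappa_{uv}-1$ if present, and the second contributes $\kappa_{vu}-1$ if present. The block is thus a probe of width $\kappa^-(\{u,v\})$. These widths sum to $\kappa^-(S)$. Lemma 3, applied to the banks in $S$, completes the proof. ∎

A potential argument gives a much smaller nesting depth in a special case, and hence a bound in terms of the lifetime.

**Theorem 3.** *For every $n\ge2$ there is an instance with $n$ banks, amounts at most 2 and lifetime $T\le n^{O(n^3)}$, for which $\mathrm{OPT}_{\rm PP}=0$ and $\mathrm{OPT}_{\rm AoN}\ge\binom n2$. In these instances the average bank needs a bailout of $\Omega((\log T/\log\log T)^{1/3})$.*

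*Proof.* Take a tournament with all caps equal to 2, and let $B$ be the concatenation of the probes from Theorem 2. Put $\sigma=\binom n2-1$. The first step of each probe shows the following: if $x\in X_{j+1}$, then for every pair $\{u,v\}$ one of the points $x\pm(\mathbf 1_v-\mathbf 1_u)$ lies in $X_j$.

Every $x\in X_0$ has two equal coordinates of value at most $n-2$. Otherwise its $i$-th smallest coordinate would be at least $i-1$ for each $i$, and its sum would exceed $\sigma$. Moving one euro between these two banks raises

$$\Phi(x)=\sum_v\min\{x_v,n-1\}^2$$

by 2. As $0\le\Phi<n^3$ on $X_0$, the set $X_{n^3}$ is empty. Lemma 1 and (1) show that $B^{(n^3)}$ is the required instance. ∎

### 3.4 Polynomial-time algorithms

**Theorem 4.** *Suppose we are given an instance on a network, and an FP schedule that is perfect for a rational bailout $b^*$. Let $b\in\mathbb N^V$ satisfy $b(S)\ge\kappa(S)$ for all $S\subseteq V$. Then an AoN schedule that is perfect for $b^*+b$ can be computed in polynomial time. If the given schedule is a PP schedule, it suffices that $b(S)\ge\kappa^-(S)$ for all $S$.*

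*Proof.* We round each arc separately. Fix an arc with cap $a$. Let $P(t)$ be the total that the given schedule pays by time $t$ towards the flexible debts on this arc.

**Claim 5.** *Let $\alpha,\beta\in\mathbb N$ satisfy $\alpha+\beta\ge a$. In polynomial time we can find a timing of these debts whose cumulative payments $Q(t)$ satisfy*

$$-\beta\le Q(t)-P(t)\le\alpha\quad\text{for all }t.$$

*If $P$ is integer-valued, then $\alpha+\beta\ge a-1$ suffices.*

*Proof.* Number the debts $1,2,\dots$ in order of nondecreasing deadline. The fractional schedules that pay them within their windows, with cumulative payments $P$, form a nonempty transportation polytope. Compute a vertex that maximizes $\sum_{e,t}e\cdot t\cdot p_e^t$. It is integral if $P$ is.

At this vertex there are no debts $e<f$ and times $r_e\le t<t'$ with $p_f^t>0$ and $p_e^{t'}>0$. Otherwise we could move a small amount of $e$ from $t'$ to $t$, and the same amount of $f$ from $t$ to $t'$. This is feasible because $t'\le d_e\le d_f$, and it increases the objective.

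List the nonzero payments, which we call *instalments*, by time and then by debt number. The *span* of a debt is the part of the list from its first instalment to its last. By the previous paragraph, if $e<f$ then no instalment of $f$ lies in the span of $e$.

Suppose another debt $e'$ has an instalment in the span of $e$. Then $e'<e$, so no instalment of $e$ lies in the span of $e'$. Hence the whole span of $e'$ lies between two consecutive instalments of $e$.

Now scan the list while maintaining the *error*: the total of the debts paid in full so far, minus the total of the instalments scanned. Pay each debt in full at the first of its instalments that would otherwise take the error below $-\beta$. If there is no such instalment, pay it at its last one. Every debt is then paid within its window.

We show by induction along the list that the error stays in $[-\beta,\alpha]$. Consider an instalment of $e$. Let $z_0$ be the error just before the span of $e$. Let $\pi\le a_e$ be the total of the instalments of $e$ up to and including this one. All other debts met since the span began are complete and have had no net effect. There are three cases.

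- If $e$ is still unpaid, the error is $z_0-\pi\le\alpha$. It is at least $-\beta$ by our rule.
- If $e$ is paid and $\pi=a_e$, the error is $z_0$.
- If $e$ is paid and $\pi<a_e$, the error is $z_0-\pi+a_e\ge z_0\ge-\beta$. The rule was triggered at this or an earlier instalment, so $z_0-\pi<-\beta$. The error is therefore less than $a-\beta$, and at most $a-1-\beta$ in the integer case. In both cases it is at most $\alpha$.

After all instalments up to time $t$ have been scanned, the error is $Q(t)-P(t)$. ∎

It remains to write $\kappa_{uv}=\alpha_{uv}+\beta_{uv}$ for every arc, charging $\alpha_{uv}$ to $u$ and $\beta_{uv}$ to $v$, so that no bank $v$ is charged more than $b_v$. This is a transportation problem from the arcs to their endpoints. Any set of arcs with endpoint set $S$ has total supply at most $\kappa(S)\le b(S)$. By the max-flow min-cut theorem an integer solution exists, and it can be found in polynomial time.

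Apply Claim 5 to every arc, and leave the fixed debts unchanged. Compared with the given schedule, arc $uv$ lowers the cash of $u$ by at most $\alpha_{uv}$ and that of $v$ by at most $\beta_{uv}$, at every time. The reserve $b$ covers these losses.

For a PP schedule, split $\kappa_{uv}-1$ instead and use the integer case of Claim 5. ∎

**Corollary 1.** *For an instance on any network, one can compute in polynomial time a perfect AoN schedule for a bailout of total at most $\mathrm{OPT}_{\rm FP}+\kappa(V)\le\mathrm{OPT}_{\rm AoN}+\kappa(V)$.*

*Proof.* Solve the FP problem, and apply Theorem 4 with $b_u=\sum_{v}\kappa_{uv}$. ∎

**Corollary 2.** *For every network and every $b\in\mathbb N^V$, the following are equivalent:*

1. *every instance on the network with $\mathrm{OPT}_{\rm PP}=0$ has a perfect AoN schedule for the bailout $b$;*
2. *$b(S)\ge\kappa^-(S)$ for every $S\subseteq V$.*

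*Moreover, the maximum of $\mathrm{OPT}_{\rm AoN}-\mathrm{OPT}_{\rm PP}$ over the instances on the network is exactly $\kappa^-(V)$.*

*Proof.* Theorem 2 shows that (1) implies (2), and that the maximum is at least $\kappa^-(V)$. Theorem 4 shows that (2) implies (1). With $b_u=\sum_{v:\,uv\in F}(\kappa_{uv}-1)$, it also gives the matching upper bound. ∎

The instances behind our lower bounds have very long lifetimes. When banks have many counterparties and the lifetime is moderate, a different algorithm needs much less cash. Let $\hat a_v$ be the largest amount of a flexible debt owed by or to $v$, or 0 if there is none.

**Theorem 5.** *Given an FP schedule that is perfect for a rational bailout $b^*$, one can compute in polynomial time an AoN schedule that is perfect for the bailout with entries $b_v^*+9\hat a_v\log_2(10T)$.*

*Proof.* Put $x_{et}=p_e^t/a_e$, so that $\sum_tx_{et}=1$ for every debt $e$. Call a variable *live* if it lies strictly between 0 and 1. Only flexible debts have live variables, and we only ever change live variables.

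Let $N$ be the current number of live variables. Let $N_v$ be the number of them whose debt involves $v$, so that $\sum_vN_v=2N$. The *contribution* of $x_{et}$ is $a_ex_{et}$ for the creditor and $-a_ex_{et}$ for the debtor.

Each bank $v$ passes through its own sequence of phases. In each phase it requires certain sums to remain unchanged.

- The *opening phase* lasts while $N_v\ge5T$. For each time $t$, the bank preserves the total contribution of its variables at time $t$.
- A *later phase* begins with some number $K\ge1$ of live variables of $v$. The bank sorts them by time and cuts them into consecutive groups of ten, leaving at most nine at the end. It preserves the total contribution of each group. The phase ends as soon as $N_v<K/2$, and a new one begins unless $N_v=0$.

In either kind of phase, $v$ imposes at most $N_v/5$ linear equations.

We also preserve $\sum_tx_{et}=1$ for each debt with a live variable. Such a debt has at least two live variables, so this adds at most $N/2$ equations. While $N>0$, the total number of equations is at most $2N/5+N/2<N$. Some nonzero change of the live variables therefore preserves all these sums. Move in that direction until a variable reaches 0 or 1, update the phases, and repeat.

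Each step reduces $N$, so we end with a timing. Each direction can be chosen as an integer vector of polynomial bit length. A step multiplies the common denominator of the variables by at most the absolute value of one entry of that vector. Hence the procedure runs in polynomial time.

Fix a bank $v$ and a time $t$. The net receipts of $v$ at time $t$ do not change during its opening phase. At the start of a later phase, its live variables with time at most $t$ consist of whole groups and at most nine further variables. So its net receipts at time $t$ change by at most $9\hat a_v$ during that phase.

The first later phase has $K<5T$, and $K$ more than halves from one phase to the next. There are thus at most $\log_2(10T)$ later phases, and the theorem follows. ∎

Taking the better of the two algorithms gives a bailout of total at most

$$\mathrm{OPT}_{\rm FP}+\min\Big\{\kappa(V),\ 9\log_2(10T)\sum_v\hat a_v\Big\}.$$

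## 4 Conclusion and open problems

Indivisible payments can be scheduled efficiently once every debtor–creditor relationship is backed by one largest flexible debt. For unbounded lifetimes, this reserve is necessary up to €1 per arc on every network. On oriented networks, polynomial-time algorithms cannot save more than €200 per arc unless P = NP, even when they are promised that a schedule needing no cash exists.

Three questions remain open.

1. Opposite arcs both count in Theorem 2, but only the larger one counts in Theorem 1. For two banks with flexible debts of at most $a$ in each direction, our results place the best polynomial-time additive error between $a-200$ and $2a$, assuming P ≠ NP. What is its value?
2. Theorems 3 and 5 place the worst-case factor per bank between $\Omega((\log T/\log\log T)^{1/3})$ and $O(\log T)$. What is the correct order?
3. All our schedules avoid bankruptcy entirely. What trade-off between reserves and bankruptcies can be achieved in polynomial time when a few banks are allowed to fail?

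## References

[1] T. Friedetzky, D. C. Kutner, G. B. Mertzios, I. A. Stewart, A. Trehan. Payment scheduling in the Interval Debt Model. arXiv:2403.02198, 2024.

[2] L. Eisenberg, T. H. Noe. Systemic risk in financial systems. *Management Science* 47, 2001.

[3] B. Egressy, R. Wattenhofer. Bailouts in financial networks. arXiv:2106.12315, 2021.

[4] M. Papachristou, J. Kleinberg. Allocating stimulus checks in times of crisis. *The Web Conference*, 2022.

[5] A. Martin, J. McAndrews. Liquidity-saving mechanisms. Federal Reserve Bank of New York Staff Report 282, 2007.

[6] A. Goel, G. Ramseyer. Continuous credit networks and layer 2 blockchains: monotonicity and sampling. arXiv:2004.06167, 2020.

[7] R. Pickhardt. A mathematical theory of payment channel networks. arXiv:2601.04835, 2026.

[8] J. K. Lenstra, D. B. Shmoys, É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming* 46, 1990.

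[9] Y. Dinitz, N. Garg, M. X. Goemans. On the single-source unsplittable flow problem. *Combinatorica* 19, 1999.

[10] S. Morell, M. Skutella. Single source unsplittable flows with arc-wise lower and upper bounds. *IPCO*, 2020.

[11] S. Liu, V. Reis. Weighted chairman assignment and flow-time scheduling. arXiv:2511.18546, 2025.

[12] W. A. Horn. Some simple scheduling algorithms. *Naval Research Logistics Quarterly* 21, 1974.

[13] S. L. Hakimi. On the degrees of the vertices of a directed graph. *Journal of the Franklin Institute* 279, 1965.

[14] J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics* 3, 1981.

[15] G. Bohus. On the discrepancy of 3 permutations. *Random Structures & Algorithms* 1, 1990.

[16] N. Bansal, J. Kulkarni. Minimizing flow-time on unrelated machines. *STOC*, 2015.

[17] I. Bárány. On a class of balancing games. *Journal of Combinatorial Theory, Series A* 26, 1979.

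[18] M. Ajtai, J. Aspnes, M. Naor, Y. Rabani, L. J. Schulman, O. Waarts. Fairness in scheduling. *Journal of Algorithms* 29, 1998.

[19] D. Coppersmith, T. Nowicki, G. Paleologo, C. Tresser, C. W. Wu. The optimality of the online greedy algorithm in carpool and chairman assignment problems. *ACM Transactions on Algorithms* 7, 2011.

[20] A. Fiat, A. R. Karlin, E. Koutsoupias, C. Mathieu, R. Zach. Carpooling in social networks. *ICALP*, 2016.

[21] N. Bansal, H. Jiang, R. Meka, S. Singla, M. Sinha. Prefix discrepancy, smoothed analysis, and combinatorial vector balancing. *ITCS*, 2022.

[22] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.
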